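# The Price of Interval Arithmetic for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval analysis (interval bound propagation, IBP) underlies most methods for training provably robust networks. It is incomplete, yet it is universal if networks may be exponentially large. Neither fact says how much robustness is lost by a network of realistic size.

We determine this loss. In the worst case it is the input dimension $d$, up to logarithmic factors. We give a task that a constant-depth, polynomial-size ReLU network classifies robustly at $\ell_\infty$-radius $\Omega(1/\log d)$. Yet beyond radius $\mathrm{polylog}(d)/d$, no network of polylogarithmic depth and precision and quasi-polynomial width can be certified noticeably better than chance, whatever its activations. Conversely, every robust network can be made interval-provable by giving up a factor $O(d)$. Randomized smoothing gives up only about $\sqrt d$, so interval analysis is quadratically worse.

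The lower bound is unconditional. It follows from a general law: on data whose $k$-coordinate marginals are uniform, such networks certify radius at most $\tilde O(1/k)$. The method also gives a short proof of Braverman's theorem on bounded independence, within one logarithmic factor of the optimal bound.

## 1 Introduction

Neural networks can be fooled by small perturbations of their inputs, so one would like proofs that a given network cannot be. The cheapest proof technique propagates an interval for each neuron. Training against these intervals is the basis of many leading provable defenses [MGV18, GDS+18]. However, the accuracy that can be proven remains far below the accuracy that survives attacks.

Existing theory leaves the size of this gap open. Baader, Mirman and Vechev [BMV20] and Wang et al. [WAPJ22] showed that interval-provable networks are universal approximators, using exponentially many neurons. Mirman, Baader and Vechev [MBV21] showed that no ReLU network can be proven robust all the way to the decision boundary on a three-point dataset. Later work extended such results to tighter relaxations [BMMV24, MZV26]. These obstructions concern exact certification. For networks with several hidden layers, they do not exclude certifying 99% of the true radius. We therefore ask:

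> **If a small robust network exists, what fraction of its radius can a small network certify with intervals?**

We show that the answer is $1/d$, up to logarithmic factors.

Our bounds depend on one parameter, the *cost* $\kappa$ of the analysis (Definition 3.2). For $L$ layers, $M$ neurons and interval endpoints stored in $b$ bits, $\kappa=O(bL\log M)$, for arbitrary weights and activations. Exact real arithmetic is covered when the weights and the inverse margin are bounded (Proposition 3.3).

**Main contributions.**

- **A general limit on interval certification (Theorem 4.5).** Suppose that within each class, any $k$ coordinates are independent and uniform on $[-1,1]$. Then certified accuracy is at most $\frac12+2^{-\kappa}$ beyond radius $O(\kappa^3/k)$.
- **Interval impossibility (Theorem 5.3).** An explicit task has a constant-depth network that is robust at radius $\Omega(1/\log d)$, while the certifiable radius is $O(\kappa^3\log d/d)$. The loss is $d^{1-o(1)}$ even for depth $d^{o(1)}$, precision $d^{o(1)}$ and width $2^{d^{o(1)}}$.
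- **Matching possibility (Proposition 5.4).** A loss of $8d+4$ is always achievable, with polynomially more neurons and $O(1)$ more layers.
- **Bounded independence (Corollary 5.5).** For fixed depth $\Delta$ and error, $O((\log S)^\Delta)$-wise independence fools Boolean circuits of size $S$. The best earlier exponent that we know is $3\Delta+O(1)$, and $\Delta-1$ is necessary.

## 2 Problem Motivation

The main alternative to bound propagation is randomized smoothing [CRK19]. If a classifier is robust at $\ell_\infty$-radius $R$, it tolerates Gaussian noise of scale $\Theta(R/\sqrt{\log d})$. Its smoothed version is then certified at $\ell_\infty$-radius $\Omega(R/\sqrt{d\log d})$. A loss of about $\sqrt d$ is inherent to smoothing [BDMZ20, KLGF20].

This curse of dimensionality is a common reason to prefer methods that work directly with boxes, such as IBP and $\ell_\infty$-Lipschitz architectures [ALG19, ZCL+21]. Zhang et al. [ZJHW22] found a $1/d$ barrier for Lipschitz networks with scalar activations, and removed it by using sorting. Our results show that in the worst case these box-based methods suffer a stronger curse than smoothing, and that no choice of activation removes it.

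The closest earlier lower bound that we know is due to Ikenmeyer et al. [IKL+19]. They related three-valued logic, which is interval arithmetic over $\{0,1\}$, to monotone circuits, and obtained exponential size gaps. Their uncertain inputs are completely unknown, whereas ours are known to within almost $1/d$. The hardness result of [WAPJ22] concerns constructing a provable network, whereas ours concerns its existence.

Our proof draws on several known ideas:

- Passing from interval computations to monotone ones follows [IKL+19].
- Handling bounded independence through low-degree majorants follows [Baz09, Raz09, Bra10].
- Reading a formula as a series-parallel circuit goes back to Shannon. Effective resistances of such circuits appear in [JK17].
- Summing absolute derivatives of a soft maximum is standard in Gaussian approximation [CCK13].
- Austin [Aus16] showed that $\ell_\infty$-Lipschitz functions on the solid cube are close to functions of few coordinates. We need exponentially small error, which we get from higher derivatives.

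## 3 Background

### 3.1 General Notation

Let $\mathbb B_r(x)=\prod_i[x_i-r,x_i+r]$. Unless stated otherwise, $\nu$ is the uniform distribution on $[-1,1]^d$, and norms of functions are taken under $\nu$. A distribution is *$k$-wise uniform* if its marginal on any set of at most $k$ coordinates equals that of $\nu$. All sets and functions are Borel, and $\log$ has base 2.

We use the Efron–Stein decomposition for product measures [O'D14, Ch. 8]. Let $E_i$ average over coordinate $i$, and let $L_S=\prod_{i\in S}(I-E_i)$. For a bounded function $u$, put
$$u_A=L_A\prod_{i\notin A}E_i\,u .$$
Then $u=\sum_Au_A$, the $u_A$ are orthogonal, and $u_A$ depends only on the coordinates in $A$. The operator $L_S$ is the orthogonal projection $u\mapsto\sum_{A\supseteq S}u_A$.

Write $u^{\le w}=\sum_{|A|\le w}u_A$ and $u^{>w}=u-u^{\le w}$. These functions are defined at every point. The map $u\mapsto u^{\le w}$ is linear and fixes constants.

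For smooth $u$ and $\rho>0$, let $\partial_S=\prod_{i\in S}\partial_i$ and
$$N_\rho(u)(x)=\sum_{S\subseteq[d]}\rho^{|S|}\,|\partial_Su(x)|.$$

### 3.2 Robustness and Interval Certification

A function $g$ is *$r$-robust* at $x$ with label $l\in\{\pm1\}$ if $lg>0$ on $\mathbb B_r(x)$. A *task* is a pair of distributions $\mu_{+1},\mu_{-1}$ on $[-1,1]^d$. Its examples are drawn by choosing $l$ uniformly and then $x\sim\mu_l$.

**Definition 3.1 (Network).** A *network* is a finite directed acyclic graph with an output node. Each node $v$ is either an input coordinate or an arbitrary function $\varphi_v:\mathbb R^2\to\mathbb R$ of two earlier nodes. The *height* $T\ge1$ is the length of the longest path.

Constants and unary operations are special cases. Sums and maxima are computed by balanced trees, which does not change their exact interval evaluation. A network with $L$ layers and $M$ neurons (counting inputs) therefore has height $O(L\log M)$. This allows convolutions, residual connections, pooling, products and any scalar activations.

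**Definition 3.2 (Interval Analysis).** A *$b$-bit analysis*, for an integer $b\ge1$, fixes for each node $v$ a family $\mathcal J_v$ of at most $2^b$ intervals. It *proves* label $l$ on $\mathbb B_r(x)$ if one can choose $J_v\in\mathcal J_v$ for all $v$ such that:

- $[x_i-r,x_i+r]\subseteq J_v$ whenever $v$ is the input $x_i$;
- $\varphi_v(J_u\times J_{u'})\subseteq J_v$ whenever $v$ has arguments $u,u'$;
- $l\cdot J_{\mathrm{out}}\subseteq(0,\infty)$.

The *cost* of the analysis is $\kappa=bT$. Its *certified accuracy* at radius $r$ is the probability that it proves the correct label of a random example.

This covers floating-point IBP with any sound rounding. It also covers the *exact* analysis of [MBV21], which sets $J_v=\varphi_v(J_u\times J_{u'})$. For $W\ge2$, call a network *$W$-bounded* if every $\varphi_v$ is $W$-Lipschitz in the maximum norm and $|\varphi_v(0,0)|\le W$. ReLU networks with weights and biases in $[-W,W]$ are examples.

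**Proposition 3.3.** Let $\gamma\in(0,1]$. Every $W$-bounded network $g$ of height $T$ has an analysis with $b=O(T\log W+\log(1/\gamma))$ and the following property. Whenever exact analysis proves $lg\ge\gamma$ on a box in $[-2,2]^d$, the $b$-bit analysis proves $l$ on that box.

*Proof.* By induction, the exact intervals at height $h$ lie in $[-2(2W)^h,2(2W)^h]$. Round outward to multiples of $\delta=\gamma/(2(2W)^T)$ at every node. Each operation multiplies the excess over the exact interval by at most $W$, and rounding adds at most $\delta$. The excess at height $h$ is thus at most $(2W)^h\delta\le\gamma/2$. Only $O((2W)^{2T}/\gamma)$ endpoints can occur. ∎

## 4 Limits for Data with Uniform Marginals

We show that interval proofs succeed on $k$-wise uniform data essentially no more often than their conclusion holds on pure noise. To do so, we bound the indicator of a successful proof by the energy of an electrical circuit. We then replace this energy by a sum of functions of $k$ coordinates each.

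### 4.1 From Interval Proofs to Formulas

A *formula* is a tree of AND and OR gates whose leaves are conditions $x_i\in J$. It is *binary* if all gates have two children. Different leaves may carry the same condition.

A *path* is a set of leaves, defined recursively:

- The only path of a leaf $e$ is $\{e\}$.
- A path of an OR is a path of one child.
- A path of an AND is a union of one path from each child.

A formula is true at $x$ exactly when all leaves of some path are true. A leaf $x_i\in J$ is *$r$-true* at $x$ if $[x_i-r,x_i+r]\subseteq J$. A formula is $r$-true if all leaves of some path are $r$-true.

**Lemma 4.1 (Proofs Are Shallow Formulas).** For every analysis of $g$ of cost $\kappa$ and every label $l$, there is a binary formula $\Psi$ of depth at most $4\kappa$ such that:

1. if the analysis proves $l$ on $\mathbb B_r(x)$, then $\Psi$ is $r$-true at $x$;
2. if $\Psi$ is true at $x$, then $lg(x)>0$.

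*Proof.* For the input node $v=x_i$ and $J\in\mathcal J_v$, let $\Psi_{v,J}$ be the leaf $x_i\in J$. For a node $v$ with arguments $u,u'$, let
$$\Psi_{v,J}=\bigvee_{\substack{I\in\mathcal J_u,\ I'\in\mathcal J_{u'}\\ \varphi_v(I\times I')\subseteq J}}\big(\Psi_{u,I}\wedge\Psi_{u',I'}\big).$$
An empty disjunction is the leaf $x_1\in\emptyset$. Let $\Psi$ be the disjunction of all $\Psi_{\mathrm{out},J}$ with $lJ\subseteq(0,\infty)$. With balanced disjunctions, its depth is at most $(2b+1)T+b\le4\kappa$.

By induction on $v$, a proof $(J_v)$ makes every $\Psi_{v,J_v}$ $r$-true. Also by induction, if $\Psi_{v,J}$ is true at $x$, then the value of $v$ at $x$ lies in $J$. ∎

### 4.2 An Energy Bound

We add one index $0$ to the set of leaves, and sums over all $e$ include it. One may think of $c_e$ below as a conductance and of $a_e$ as a voltage drop.

**Lemma 4.2 (Energy Majorant).** Let $\nu$ be any product probability measure, and let $\Psi$ be a formula with at most $n$ leaves. Let $\eta\in(0,\frac12]$, $p\in[0,1]$ and $K=6n/\eta$. Let $c_0=1$, and for each leaf let $c_e$ be a function of one coordinate with values in $[0,K^2]$. Suppose that bounded functions $a_e$ satisfy:

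1. $a_0+\sum_{e\in\pi}a_e=1$ everywhere, for every path $\pi$;
2. $\mathbb E_\nu\sum_ec_ea_e^2\le p+\eta/6$;
3. $\|a_e^{>w}\|_2^2\le K^{-5}$ for every $e$.

Let $G$ be the set of $x$ at which some path has $c_e(x)\ge K$ on all its leaves. If $\mu$ and $\nu$ have the same marginals on all sets of at most $2w+1$ coordinates, then $\mu(G)\le p+\eta$.

*Proof.* Put $\beta=\eta/6=n/K$ and
$$P=\sum_ec_e\,(a_e^{\le w})^2\ \ge 0 .$$
Truncation is linear and fixes constants, so the functions $a_e^{\le w}$ also satisfy (1) everywhere. Let $x\in G$, and let $\pi$ be a path witnessing this. By Cauchy–Schwarz,
$$1=\Big(\sum_{e\in\pi\cup\{0\}}a_e^{\le w}(x)\Big)^2\le P(x)\sum_{e\in\pi\cup\{0\}}\frac1{c_e(x)}\le(1+\beta)P(x).$$
The function $P$ is a sum of functions of at most $2w+1$ coordinates each. Hence
$$\mu(G)\le(1+\beta)\,\mathbb E_\mu P=(1+\beta)\,\mathbb E_\nu P .$$
The triangle inequality for the seminorm $(u_e)_e\mapsto(\mathbb E_\nu\sum_ec_eu_e^2)^{1/2}$ gives
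$$\sqrt{\mathbb E_\nu P}\le\sqrt{p+\beta}+\sqrt{(n+1)K^{-3}}\le\sqrt{p+\beta}+\beta .$$
Since $\beta\le\frac1{12}$, we obtain $\mu(G)\le(1+\beta)(p+4\beta)\le p+6\beta$. ∎

### 4.3 Smoothness and the General Limit

To apply Lemma 4.2 we need voltages with small tails. The next lemma is the source of the rate $1/k$. It bounds a *squared* $L^2$-norm by the *first* power of a derivative. The usual $L^2$ Poincaré inequality would give only the rate $1/\sqrt k$.

**Lemma 4.3 (Exponential Tails).** If $u:[-1,1]^d\to[0,1]$ is smooth and $N_\rho(u)\le2$ everywhere, then $\|u^{>w}\|_2^2\le2(1+\rho)^{-w}$.

*Proof.* For a smooth univariate $h$ and independent uniform $y,y'\in[-1,1]$,
$$\mathbb E|h-\mathbb Eh|\le\mathbb E|h(y)-h(y')|\le\int_{-1}^1|h'(t)|\cdot2\Pr[y<t]\Pr[y>t]\,dt\le\mathbb E|h'|.$$
Apply this in each coordinate of $S$ in turn. As $\partial_i$ commutes with $E_j$ for $j\ne i$, we get $\|L_Su\|_1\le\|\partial_Su\|_1$. Since $L_S$ is an orthogonal projection and $|u|\le1$,
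$$\|L_Su\|_2^2=\langle L_Su,u\rangle\le\|\partial_Su\|_1 .$$
Therefore
$$\sum_A(1+\rho)^{|A|}\|u_A\|_2^2=\sum_S\rho^{|S|}\|L_Su\|_2^2\le\mathbb E_\nu N_\rho(u)\le2,$$
and the claim follows. ∎

**Lemma 4.4 (Smooth Voltages).** Let $\Psi$ be a binary formula of depth at most $D$. Let $K\ge3$, $r\in(0,1]$ and
$$\rho=\frac r{32(D+1)\ln K}.$$
There are smooth functions $c_e,a_e$, with $c_0=1$, such that at every $x$:

- (a) for each leaf, $c_e$ depends on one coordinate, $0<c_e\le K^2$, and $c_e(x)\ge K$ if $e$ is $r$-true at $x$;
- (b) $a_0+\sum_{e\in\pi}a_e=1$ for every path $\pi$;
- (c) $\sum_ec_ea_e^2\le\mathbf 1[\Psi\text{ is true at }x]+2^D/K$;
- (d) $0\le a_e\le1$ and $N_\rho(a_e)\le2$.

*Proof Overview.* We connect the children of an OR in parallel and those of an AND in series. We add a unit resistor in series and apply one volt. Conductances are then computed by sums and reciprocals. A sum does not increase the relative variation $s(u)=N_\rho(u)/u-1$, and a reciprocal decreases $1/s$ by at most one. The loss is thus linear in the depth, rather than exponential. *(Full proof in Appendix A.)*

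**Theorem 4.5 (General Interval Limit).** There is an absolute constant $C$ such that the following holds. Let $g$ be a network with an analysis of cost $\kappa$. Let $r\in(0,1]$ and $\eta\in(0,\frac12]$, and let $\mu$ be $k$-wise uniform with
$$k\ \ge\ \frac{C\,\kappa\,(\kappa+\log(1/\eta))^2}{r}.$$
Then for each label $l$,
$$\Pr_{x\sim\mu}\big[\text{the analysis proves }l\text{ on }\mathbb B_r(x)\big]\ \le\ \Pr_{x\sim\nu}\big[lg(x)>0\big]+\eta .$$
In particular, if both classes of a task are $k$-wise uniform, the certified accuracy at radius $r$ is at most $\frac12+\eta$.

*Proof.* Take $\Psi$ from Lemma 4.1, and put $D=4\kappa$, $n=2^D$ and $K=6n/\eta$. Take $\rho,c_e,a_e$ from Lemma 4.4, and let $w=\lceil12\ln K/\rho\rceil$. For large enough $C$ we have $2w+1\le k$.

Since $\rho\le1$, we have $\ln(1+\rho)\ge\rho/2$. Lemma 4.3 then gives $\|a_e^{>w}\|_2^2\le2K^{-6}\le K^{-5}$. By (b), (c) and Lemma 4.1(2), Lemma 4.2 applies with $p=\Pr_\nu[lg>0]$. By (a) and Lemma 4.1(1), the set $G$ contains every $x$ at which the analysis proves $l$. This proves the first claim.

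For the second claim, average over the two labels and use $\Pr_\nu[g>0]+\Pr_\nu[g<0]\le1$. ∎

## 5 Interval Provability Costs a Factor of the Dimension

Uniform marginals do not prevent robust classification. We exhibit two classes whose marginals are uniform to nearly linear order, and which a shallow network separates with a large radius.

### 5.1 A Task with a Small Robust Network

We hide Shamir shares [Sha79] of the label in the signs of the input. Let $q=2^t$ be maximal with $t(q-1)\le d$, so that $q=\Theta(d/\log d)$. Assume $q\ge8$. Fix a basis of $\mathbb F_q$ over $\mathbb F_2$ whose first element is $1$, and let $\mathrm{bit}_j$ denote the coordinates in this basis.

**Definition 5.1 (Sharing Task).** Given a label $l=(-1)^\sigma$ with $\sigma\in\{0,1\}$, choose a uniformly random polynomial $Q\in\mathbb F_q[X]$ of degree at most $q/2$ with $Q(0)=\sigma$. For $\alpha\in\mathbb F_q^*$ and $j\in[t]$, set
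$$x_{\alpha,j}=(-1)^{\mathrm{bit}_j(Q(\alpha))}\,u_{\alpha,j},$$
where the $u_{\alpha,j}$ are independent and uniform on $[0,1]$. Any remaining coordinates are independent and uniform on $[-1,1]$.

The values of $Q$ at any $q/2$ nonzero points are independent and uniform. Hence both classes are $(q/2)$-wise uniform.

**Lemma 5.2 (Robust Classifier).** Let $R=1/(24t)$. There is a ReLU network $f$ with $O(1)$ layers, $\mathrm{poly}(d)$ neurons and weights of magnitude $\mathrm{poly}(d)$ such that $lf\ge1$ on $\mathbb B_R(x)$ with probability at least $1-e^{-q/32}$ over the sharing task.

*Proof Overview.* A perturbation can flip only the signs of small coordinates. The network discards every share that contains a small coordinate and interpolates from the rest. *(Full proof in Appendix B.1.)*

### 5.2 Impossibility and Possibility

**Theorem 5.3 (Interval Impossibility).** There is an absolute constant $C'$ such that the sharing task has both of the following properties.

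1. A constant-depth, polynomial-size ReLU network has robust accuracy $1-e^{-\Omega(d/\log d)}$ at radius $\Omega(1/\log d)$.
2. Every network, under every analysis of cost $\kappa$, has certified accuracy at most $\frac12+2^{-\kappa}$ at every radius $r\le1$ with
$$r\ \ge\ \frac{C'\kappa^3\log d}{d}.$$

*Proof.* Part 1 is Lemma 5.2. Part 2 is Theorem 4.5 with $k=q/2$ and $\eta=2^{-\kappa}$. ∎

A constant classifier already has certified accuracy $\frac12$. The next result shows that the loss in radius is also nearly as large as it can be.

**Proposition 5.4 (A Factor $O(d)$ Always Suffices).** Let $f$ be a ReLU network with $L$ layers, $M$ neurons and weights bounded by $W$, and let $R\in(0,1]$. There is a ReLU network $g$ with $L+O(1)$ layers, $O(dM+d^2/R)$ neurons and weights $O(W+d/R)$ with the following property. If $x\in[-1,1]^d$ and $lf\ge1$ on $\mathbb B_R(x)$, then exact interval analysis proves $lg\ge1$ on $\mathbb B_{R/(8d+4)}(x)$.

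*Proof Overview.* We use the standard device of shifted grids. The network rounds its input in $2d+1$ ways, applies $f$ to each result, and takes a vote. A majority of the roundings map the whole box to a single point. *(Full proof in Appendix B.2.)*

Thus, for analyses of polylogarithmic cost, the worst-case ratio between robust and certifiable radius is $\tilde\Theta(d)$. Applying Proposition 5.4 to the sharing task on $\Theta(k\log k)$ coordinates shows that the rate $1/k$ in Theorem 4.5 is also optimal up to logarithmic factors.

### 5.3 Implications and Corollaries

**The failure is specific to the analysis.** Randomized smoothing certifies the sharing task at radius $\tilde\Omega(d^{-1/2})$. A purpose-built verifier even certifies $f$ at the full radius $R$. By Appendix B.1, it only has to check that the signs of $x$ are valid shares and that few shares contain a small coordinate. The gap is therefore not caused by any hardness of verification.

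**Lipschitz architectures.** Consider a $W$-bounded network built from $\ell_\infty$-distance neurons, minima, maxima and affine neurons whose weights have $\ell_1$-norm at most one [ALG19, ZCL+21]. Sorting layers reduce to $O(\log^2M)$ layers of minima and maxima. Such a network is certified at radius $r$ by checking $lg(x)>r$.

Exact interval analysis on $\mathbb B_{r/2}(x)$ keeps every neuron within $r/2$ of its value at $x$. It therefore proves $lg\ge r/2$ whenever that check succeeds. By Proposition 3.3, Theorem 5.3 applies to these architectures as well.

**Finite datasets.** Draw $m$ examples from the sharing task. Consider any fixed family of $2^B$ networks, with $B\ge1$, whose analyses have cost $\kappa$. Fix a radius as in Theorem 5.3. By Hoeffding's inequality, with probability at least $1-2^{-B}$ all of them have certified *training* accuracy at most
$$\tfrac12+2^{-\kappa}+\sqrt{B/m}.$$
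Provably fitting the data thus requires $\Omega(m)$ bits, as many as memorizing the labels. The size of the robust network $f$ does not depend on $m$.

**Boolean circuits.** Lemma 4.2 also applies outside verification. Linial and Nisan [LN90] conjectured that polylogarithmic independence fools constant-depth circuits. Bazzi [Baz09] proved this for depth two, and Braverman [Bra10] for every depth $\Delta$. The exponent was later reduced to $3\Delta+O(1)$ [Tal17, HS19]. Circuits for parity show that it cannot be below $\Delta-1$.

**Corollary 5.5 (Bounded Independence).** Fix $\Delta\ge2$, and let $\eta\in(0,\frac12]$. Let $F$ be a depth-$\Delta$ AND/OR circuit over Boolean literals, with at most $S\ge2$ wires. For some
$$k=O_\Delta\big((\log S)^{\Delta-1}\log(S/\eta)\big),$$
the acceptance probability of $F$ under any $k$-wise independent uniform bits is within $\eta$ of that under fully independent bits.

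*Proof Overview.* We use as voltages the indicators of a canonical cut of false leaves. These are themselves depth-$\Delta$ circuits, so they have small Fourier tails. *(Full proof in Appendix B.3.)*

## 6 Discussion and Future Work

The proof of Theorem 4.5 never uses that the sets in $\mathcal J_v$ are intervals. It holds for every non-relational abstract domain with at most $2^b$ elements per node. Mirman, Baader and Vechev [MBV21] suggested that their limits have a more general form, which is independent of the activation and tied to the relational power of the domain. Theorem 4.5 is one such form.

Three limitations remain.

- The lower bound weakens with cost, and says nothing once $\kappa$ reaches about $d^{1/3}$. We do not prove the loss $d^{1-o(1)}$ for arbitrary polynomial depth, or for exact arithmetic with unrestricted weights.
- Relational analyses, such as zonotopes and linear relaxations, are not covered.
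- The results are asymptotic, and the sharing task is synthetic. They give no numerical bound for image benchmarks.

## 7 Conclusion

For networks of polylogarithmic depth and precision and quasi-polynomial size, requiring an interval proof can shrink the robust radius by a factor $d/\mathrm{polylog}(d)$. A factor $O(d)$ always suffices. In the worst case, no such architecture does substantially better than rounding the input, and all are quadratically worse than randomized smoothing. The cause is that an interval proof at radius $r$ can exploit dependencies among only $\tilde O(1/r)$ smoothly distributed coordinates.

## A Extended Proof for the General Limit

**Proof of Lemma 4.4.** Put $H=D+1$.

*Conductances.* For a leaf $e$ with condition $x_i\in J$, let
$$\chi(y)=\min\{1,\operatorname{dist}(y,\mathbb R\setminus J)/r\},$$
where the distance to the empty set is infinite. This function is $(1/r)$-Lipschitz. Let $\tilde\chi$ be its convolution with a smooth probability density supported in $[-r/4,r/4]$. Then $0\le\tilde\chi\le1$, $|\tilde\chi-\chi|\le\frac14$ and $|\tilde\chi'|\le1/r$. Set
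$$c_e(x)=K^{4\tilde\chi(x_i)-2}.$$
We have $c_e\le K^2$ always, $c_e\ge K$ if the leaf is $r$-true, and $c_e\le1/K$ if it is false. This proves (a). Moreover,
$$\rho\,\frac{|\partial_ic_e|}{c_e}\le\frac{4\rho\ln K}{r}=\frac1{8H}.\tag{1}$$

Add a new root, which is the AND of $\Psi$ and a leaf $0$ with $c_0=1$. The new tree has depth at most $H$. Put $Z_e=c_e$ at the leaves. For a node $v$ with children $u,u'$, define
$$Z_v=Z_u+Z_{u'}\quad\text{at an OR},\qquad \frac1{Z_v}=\frac1{Z_u}+\frac1{Z_{u'}}\quad\text{at an AND}.$$

*Voltages.* Put $a_{\mathrm{root}}=1$. For a child $u$ of $v$, put $a_u=a_v$ if $v$ is an OR, and $a_u=a_vZ_v/Z_u$ if $v$ is an AND. All these functions are smooth and take values in $(0,1]$.

At an AND we have $a_u+a_{u'}=a_v$. By induction, the values $a_e$ along any path of the subformula at $v$ sum to $a_v$. At the root this is (b).

*Energy.* At both kinds of gate, $Z_va_v^2=Z_ua_u^2+Z_{u'}a_{u'}^2$. Hence
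$$\sum_ec_ea_e^2=Z_{\mathrm{root}}\le\min\{1,Z_\Psi\}.$$
A false subformula with $m$ leaves has $Z\le m/K$, by induction. Indeed, both children of a false OR are false. A false AND has a false child, and its conductance is at most that of this child. This proves (c).

*Derivatives.* Fix $x$, and write $N(u)=N_\rho(u)(x)$. The functional $N$ is subadditive. It is also submultiplicative, because $\partial_S(uv)=\sum_{A\subseteq S}\partial_Au\,\partial_{S\setminus A}v$. For positive smooth $u$, let $s(u)=N(u)/u(x)-1$. Then
$$s(u+v)\le\max\{s(u),s(v)\},\qquad 1+s(uv)\le(1+s(u))(1+s(v)).\tag{2}$$

For reciprocals, let $h=u/u(x)-1$, so that $h(x)=0$ and $N(h)=s(u)$. We have
$$\frac{u(x)}u=\sum_{j=0}^d(-h)^j+\frac{(-h)^{d+1}}{1+h}.$$
All derivatives of order at most $d$ of the last term vanish at $x$. If $s(u)<1$, it follows that $1+s(1/u)\le1/(1-s(u))$. Thus, for $m>1$,
$$s(u)\le\frac1m\quad\Longrightarrow\quad s(1/u)\le\frac1{m-1}.\tag{3}$$

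By (1), each leaf has $s(Z_e)\le1/(8H)$. Each gate consists of a sum and at most two successive reciprocals. By (2) and (3), a node of height $j\le H$ therefore has $s(Z_v)\le1/(8H-2j)$. One more application of (3) shows that $s(Z_v)$ and $s(1/Z_v)$ are both at most $1/(4H)$ at every node.

Each $a_e$ is a product of at most $2H$ factors of the form $Z_v$ or $1/Z_v$. By (2),
$$N(a_e)\le a_e(x)\Big(1+\frac1{4H}\Big)^{2H}\le2 .$$
This proves (d). ∎

## B Extended Proofs for the Constructions

We use the ReLU functions
$$\mathrm{ramp}(y)=1-\mathrm{ReLU}(1-\mathrm{ReLU}(y)),\qquad \mathrm{clip}(y)=1-\mathrm{ReLU}(2-\mathrm{ReLU}(y+1)).$$
They clamp their argument to $[0,1]$ and $[-1,1]$, respectively. Each is a chain of unary operations, so exact interval analysis computes its range exactly.

### B.1 Proof of Lemma 5.2

Call a share $\alpha\in\mathbb F_q^*$ *weak* if $|x_{\alpha,j}|\le3R$ for some $j$. Shares are weak independently, each with probability at most $3Rt=\frac18$. By Hoeffding's inequality, at most $q/4$ shares are weak, except with probability at most $e^{-q/32}$. Fix such an $x$, and let $x'\in\mathbb B_R(x)$.

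*Reading the signs.* Let $\delta=R/(2d+1)$ and $\theta_m=R+m\delta$ for $m=0,\dots,2d$. The network has one branch for each $m$. For every coordinate $i$, branch $m$ computes the two flags
$$\mathrm{ramp}\big((x'_i-\theta_m)/\delta\big),\qquad \mathrm{ramp}\big((-x'_i-\theta_m)/\delta\big).$$
Call the branch *clean* if no $|x'_i|$ lies in $(\theta_m,\theta_m+\delta)$. These intervals are disjoint, so at least $d+1$ branches are clean.

In a clean branch all flags are Boolean. A raised flag implies $|x'_i|>R$, so it gives the true sign of $x_i$. Every coordinate of a non-weak share has $|x'_i|>2R$, so it raises a flag. Let $E$ be the set of shares containing a coordinate with no raised flag. Then $|E|\le q/4$, and the flags spell out $Q(\alpha)$ for every $\alpha\notin E$.

*Interpolation.* Every polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Apply this to $Q(X)\prod_{\beta\in E}(1+X/\beta)$, whose degree is at most $3q/4\le q-2$. In characteristic two we obtain
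$$\sigma=Q(0)=\sum_{\alpha\in\mathbb F_q^*\setminus E}Q(\alpha)\prod_{\beta\in E}(1+\alpha/\beta).\tag{4}$$

*Constant depth.* One ReLU computes an AND of bits. For an integer-valued $z$ and an integer $j$, we have
$$\mathbf 1[z=j]=\mathrm{ReLU}(z-j+1)-2\,\mathrm{ReLU}(z-j)+\mathrm{ReLU}(z-j-1).$$
Fix a generator $\zeta$ of $\mathbb F_q^*$, with discrete logarithms in $\{0,\dots,q-2\}$. A clean branch computes the following in turn.

1. For each $\alpha$ and $c\in\mathbb F_q$, the bit $y_{\alpha,c}$ stating that the flags of share $\alpha$ spell $c$. Then $\mathbf 1[\alpha\in E]=1-\sum_cy_{\alpha,c}$.
2. The integers $z_\alpha=\sum_{\beta\ne\alpha}\mathbf 1[\beta\in E]\log_\zeta(1+\alpha/\beta)$, and the bits $\mathbf 1[z_\alpha=j]$ for $0\le j\le q^2$.
3. The integer $z=\sum_{\alpha,c,j}\mathrm{bit}_1(c\zeta^j)\cdot\big(y_{\alpha,c}\wedge\mathbf 1[z_\alpha=j]\big)$, which lies in $\{0,\dots,q\}$.
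4. The output $\mathrm{clip}\big(\sum_{j=0}^q(-1)^j\,\mathbf 1[z=j]\big)$.

By (4), $z\equiv\sigma\pmod2$. So every clean branch outputs $l$, and every other branch outputs a value in $[-1,1]$. Let $f$ be the sum of the branches. Then $lf(x')\ge(d+1)-d=1$. The number of layers is constant, and the size and weights are polynomial in $d$. ∎

### B.2 Proof of Proposition 5.4

Let $\delta=R/(2d+1)$ and $r=\delta/4=R/(8d+4)$. For $m=0,\dots,2d$, let $\Gamma_m=(m\delta+R\mathbb Z)\cap[-3,3]$. These are disjoint sets of multiples of $\delta$. Define the staircase
$$s_m(y)=\min\Gamma_m-R+R\sum_{z\in\Gamma_m}\mathrm{ramp}\big(4(y-z)/\delta\big),$$
and put
$$g(x)=\sum_{m=0}^{2d}\mathrm{clip}\Big(f\big(s_m(x_1),\dots,s_m(x_d)\big)\Big).$$
This network has the stated depth, size and weights.

The transition intervals $[z,z+\delta/4]$, for $z\in\delta\mathbb Z$, are $3\delta/4$ apart. Each side of $\mathbb B_r(x)$ has length $\delta/2$, so it meets at most one of them. Hence, for at least $d+1$ values of $m$, no side meets a transition interval of $\Gamma_m$.

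For such an $m$, interval analysis returns a single point for every ramp. The value $s_m(x_i)$ is the largest element of $\Gamma_m$ below $x_i$, so the rounded input lies in $\mathbb B_R(x)$. Interval analysis of $f$ at a single point is exact, and this summand therefore evaluates to $\{l\}$.

Each of the at most $d$ other summands evaluates to a subinterval of $[-1,1]$. The analysis thus proves $lg\ge1$. ∎

### B.3 Proof of Corollary 5.5

Here $\nu$ is uniform on the Boolean cube. We use the following theorem of Tal [Tal17]. For each $\Delta$ there is a constant $C_\Delta$ such that every Boolean function $u$ with a depth-$\Delta$ circuit of size $S$ satisfies
$$\|u^{>w}\|_2^2\le2\cdot2^{-w/(C_\Delta(\log S)^{\Delta-1})}.$$

Unfold $F$ into a formula with at most $n=S^\Delta$ leaves, and put $K=6n/\eta$. Let $c_e=K$ where the literal at $e$ is true, and $c_e=0$ elsewhere. The set $G$ of Lemma 4.2 is then $F^{-1}(1)$.

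Put $a_0=F$, and give the root of the formula the value $1-F$. For a child $u$ of a gate $v$, put
$$a_u=a_v\quad\text{at an OR},\qquad a_u=a_v\cdot\mathbf 1[u\text{ is the first false child of }v]\quad\text{at an AND}.$$
By induction, $a_v=1$ implies that $v$ is false. Hence the values of the children of an AND sum to $a_v$, which gives condition (1) of Lemma 4.2. It also follows that $c_ea_e=0$ at every leaf. So $\sum_ec_ea_e^2=F$, and condition (2) holds with $p=\mathbb E_\nu F$.

For a leaf $e$, the function $a_e$ is a conjunction of gates, literals and their negations. The condition that the output gate is false can be eliminated from this conjunction. If that gate is an AND, the condition is implied by the others. If it is an OR, the condition is the conjunction of its negated children.

Thus every $a_e$, including $a_0$, has a circuit of depth $\Delta$ and size $O(S)$. By Tal's theorem, condition (3) holds for some
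$$w=O_\Delta\big((\log S)^{\Delta-1}\log K\big)=O_\Delta\big((\log S)^{\Delta-1}\log(S/\eta)\big).$$
Lemma 4.2 gives $\mathbb E_\mu F\le\mathbb E_\nu F+\eta$ for every $(2w+1)$-wise independent uniform $\mu$. The same argument applied to $\neg F$ gives the reverse bound. ∎
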